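# The possible tail dynamics of the Gibbs sampler for linear hierarchical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Far from the posterior mode, the Gibbs sampler for a linear hierarchical model often moves like an auto-regression with a random coefficient. We determine which auto-regressions can arise, with no assumption on the tails of the errors. The coefficient must be constant, Bernoulli or beta, and all these laws occur. Under any regular centring and scaling, the only further limits for the latent variable are Gaussian, gamma, or an exponential tilt of an error distribution. The coefficient bounds the essential spectral radius of the sampler, and gives it exactly when the posterior is heavy-tailed. In hierarchies with more levels, Dirichlet laws replace beta laws.

## 1. Introduction

A hierarchical model combines several sources of information about its latent variables. When a Gibbs sampler visits the tails of the posterior, the current parameter value conflicts with the data. The way the model resolves this conflict decides how the sampler returns, and hence whether it is stable.

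Papaspiliopoulos and Roberts [20] used this connection to classify the centred and non-centred samplers for four families of errors. In their closing discussion they observe that the parameter chain often behaves in the tails like

$$\Theta_n=\rho_n\Theta_{n-1}+\epsilon_n. \tag{1}$$

The coefficient $\rho_n$ is constant for Gaussian errors, uniform on $[0,1]$ for identical double exponential errors, and Bernoulli for Cauchy errors. We ask what else is possible. The model contains two arbitrary densities, so one might expect an infinite-dimensional answer.

We show that the possible coefficients form a two-parameter family: the weak closure of the beta laws. A model can therefore reject one of two conflicting sources or compromise between them, but it cannot do each with positive limiting probability. We then classify the limits on finer scales, which describe $\epsilon_n$, and deduce the stability of the sampler from its coefficient.

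Later work on these samplers gives exact rates for Gaussian hierarchies [24] and special location families [9], mixing times with many groups [1], and geometric ergodicity for scale mixtures [3, 8]. Limits such as (1) belong to the theory of tail chains [13, 21], where the limit law is an input and is essentially unrestricted.

The closest results give conditions on the errors under which a particular limit occurs. Rejection of one source is studied in Bayesian robustness [7, 19]. Light-tailed convolutions, which lead to deterministic compromise, are treated in [2, 4], and gamma-like tails in [2, Section 8]. Lehtomaa [16] studies the share of one of two identically distributed summands in a large sum, through log-concavity and log-convexity. To our knowledge, the converse problem of finding all limits has not been considered.

Our first theorem is an asymptotic counterpart of Lukacs' characterisation of the gamma law [18]. The second uses the classification of limits of exponential families by Balkema, Klüppelberg and Resnick [5]. For heavy tails we adapt a truncated exponential weighting from Foss and Korshunov [12].

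Section 2 sets up the model and gives an example. Section 3 states the main results, Section 4 treats deeper hierarchies, and Section 5 discusses their scope. The proofs are collected in Section 6.

## 2. Model, parametrisations and motivation

### 2.1. The linear model

Consider

$$Y=X+Z_1,\qquad X=\Theta+Z_2,$$

with independent errors and a flat prior on $\Theta$. As in [20], the error densities $f_1,f_2$ are symmetric, continuous, bounded and positive. By translation we take $Y=0$.

The posterior density is $f_1(x)f_2(\theta-x)$. We may thus identify $(X,\Theta)$ under the posterior with $(Z_1,S)$, where $S=Z_1+Z_2$ and the $Z_i\sim f_i$ are independent. Write $\pi=f_1*f_2$ and

$$M_i(t)=\mathbf E e^{tZ_i},\qquad M(t)=\mathbf Ee^{tS},\qquad \lambda=\sup\{t\ge0:M(t)<\infty\}.$$

Put $\Lambda_i=\log M_i$ and $\Lambda=\log M$. The posterior is *heavy-tailed* if $\lambda=0$.

### 2.2. The two samplers

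The centred sampler $\mathcal P_0$ alternates between $X$ and $\Theta$. The non-centred sampler $\mathcal P_1$ alternates between $X-\Theta$ and $\Theta$. From $\Theta_0=\theta$, both draw $X_\theta\sim\mathcal L(Z_1\mid S=\theta)$. They then set

$$\Theta_1=X_\theta+Z_2'\quad(\mathcal P_0),\qquad\qquad \Theta_1=\theta-X_\theta+Z_1'\quad(\mathcal P_1), \tag{2}$$

where $Z_i'\sim f_i$ is independent of $X_\theta$. Both parameter chains are reversible with respect to $\pi$.

### 2.3. A motivating example

Along a sequence of starting points, the coefficient is essentially arbitrary. Let $\phi_1,\phi_2$ be continuous probability densities with compact support in $(0,1)$, with $\phi_2$ a positive constant on $1-\operatorname{supp}\phi_1$. Take $\theta_k=2^{k^2}$ and

$$f_i(x)\propto e^{-x^2}+\sum_{k\ge1}2^{-k}\theta_k^{-1}\phi_i(|x|/\theta_k).$$

In $f_1(x)f_2(\theta_k-x)$, the product of the two $k$th terms has mass of order $4^{-k}/\theta_k$. All other terms have total mass $O(8^{-k}/\theta_k)$. So $X_{\theta_k}/\theta_k$ converges to the law with density $\phi_1$.

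One might hope to fill the gaps between the $\theta_k$ by a more careful construction. The next section shows that this is impossible.

## 3. Tail dynamics of the Gibbs sampler

We write $\Rightarrow$ for weak convergence. The model has *coefficient* $\rho$ if, under $\mathcal P_0$,

$$\mathcal L(\Theta_1/\theta\mid\Theta_0=\theta)\Rightarrow\mathcal L(\rho)\qquad\text{as }\theta\to\infty.$$

By (2), this is equivalent to $X_\theta/\theta\Rightarrow\rho$, and the corresponding limit for $\mathcal P_1$ is $1-\rho$. By symmetry, the same limits hold as $\theta\to-\infty$.

### 3.1. The possible limits

**Theorem 3.1.** *A law is the law of the coefficient of some model if and only if it is a point mass in $[0,1]$, a Bernoulli law, or $\mathrm{Beta}(\kappa_1,\kappa_2)$ with $\kappa_1,\kappa_2>0$.*

To see finer behaviour we allow other normalisations. Call $(a,b)$ a *regular norming* if $a$ and $b>0$ are continuously differentiable for large $\theta$ and the limits

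$$\alpha=\lim_{\theta\to\infty}a'(\theta),\qquad \beta=\lim_{\theta\to\infty}b'(\theta)$$

exist in $[-\infty,\infty]$. This holds whenever the derivatives are eventually monotone. In particular it covers the standard normings of [13, 21], where $a$ is linear and $b$ is a power.

**Theorem 3.2.** *Suppose that $(X_\theta-a(\theta))/b(\theta)$ converges weakly to a non-degenerate law $\nu$, for a regular norming. Then $\alpha$ and $\beta$ are finite and, up to an affine transformation of $\nu$, one of the following holds.*

1. *$\beta>0$, and $\nu$ is beta or Bernoulli.*
2. *$\beta=0$, $0<\alpha<1$, and $\nu$ is Gaussian.*
3. *$\beta=0$, $\alpha\in\{0,1\}$, and $\nu$ is Gaussian, gamma, or has density proportional to $e^{\lambda x}f_i(x)$. Here $i=1$ if $\alpha=0$, and $i=2$ if $\alpha=1$. If $b\to\infty$, then $\nu$ is Gaussian or gamma.*

*Each of the five families occurs.*

If $b\to\infty$, then by (2) the same statement holds with $\Theta_1$ in place of $X_\theta$. If $b\equiv1$, then $\Theta_1-a(\theta)$ has the limit $\nu*f_2$.

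### 3.2. Identifying the coefficient from the error distributions

Say that the errors are of *gamma type* $(\kappa_1,\kappa_2)$ if $0<\lambda<\infty$ and each $e^{\lambda x}f_i(x)$ is regularly varying at $+\infty$ with index $\kappa_i-1>-1$. An example is $f_i(x)\propto(1+|x|)^{\kappa_i-1}e^{-|x|}$.

**Theorem 3.3.**

1. *Suppose the coefficient exists and $\mathbf P(0<\rho<1)>0$. Then $\lambda>0$ and, as $t\uparrow\lambda$,*
$$\Lambda_1'(t)/\Lambda'(t)\to p,\qquad \Lambda''(t)/\Lambda'(t)^2\to\tau, \tag{3}$$
*with $0<p<1$ and $0\le\tau<\infty$. If $\tau=0$ then $\rho\equiv p$. Otherwise $\rho\sim\mathrm{Beta}(p/\tau,(1-p)/\tau)$.*
2. *Errors of gamma type $(\kappa_1,\kappa_2)$ have coefficient $\mathrm{Beta}(\kappa_1,\kappa_2)$. Conversely, this coefficient forces $0<\lambda<\infty$, and $\int_0^xe^{\lambda u}f_i(u)\,du$ must be regularly varying with index $\kappa_i$.*
3. *For log-concave errors, the coefficient exists if and only if the first limit in (3) exists and, when $0<p<1$, so does the second.*

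Thus a random compromise requires both errors to have exponential tails of the same rate, in the integrated sense of part 2.

### 3.3. Stability according to the coefficient

Let $r_{\rm ess}(\mathcal P_j)$ be the essential spectral radius of the parameter chain on $L^2(\pi)$. It is zero exactly when the transition operator is compact, and it is a lower bound for the $L^2$ rate of convergence. We normalise total variation distance to be at most one.

**Theorem 3.4.** *Suppose the model has coefficient $\rho$.*

1. *We have $r_{\rm ess}(\mathcal P_0)\le\mathbf P(\rho=1)$ and $r_{\rm ess}(\mathcal P_1)\le\mathbf P(\rho=0)$. The sampler $\mathcal P_0$ is geometrically ergodic if $\rho\not\equiv1$, and $\mathcal P_1$ is if $\rho\not\equiv0$.*
2. *If the posterior is heavy-tailed, both bounds are equalities and*
$$r_{\rm ess}(\mathcal P_0)+r_{\rm ess}(\mathcal P_1)=1.$$
*The conditions for geometric ergodicity in part 1 are then also necessary.*
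3. *If $\mathbf P(0<\rho<1)>0$, both operators are compact and neither sampler is uniformly ergodic.*
4. *For errors of gamma type, let $m=\psi(\kappa_1+\kappa_2)-\psi(\kappa_1)$, where $\psi$ is the digamma function. Run $\mathcal P_0$ from $\theta$ for $\lfloor c\log\theta\rfloor$ steps. As $\theta\to\infty$, its total variation distance from $\pi$ tends to $1$ if $0<c<1/m$, and to $0$ if $c>1/m$.*

| Coefficient | Example $(f_1,f_2)$ | $\mathcal P_0$ | $\mathcal P_1$ |
|---|---|---|---|
| constant in $(0,1)$ | Gaussian, Gaussian | geometric, not uniform | geometric, not uniform |
| beta | gamma type | geometric, not uniform | geometric, not uniform |
| non-degenerate Bernoulli | Cauchy, Cauchy | geometric | geometric |
| $0$ | Gaussian, Cauchy | geometric | not geometric if $\lambda=0$ |
| $1$ | Cauchy, Gaussian | not geometric if $\lambda=0$ | geometric |

*Table 1. All possible coefficients. The last two columns hold for every model with the given coefficient.*

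*Remark 1.* For Gaussian errors, the convergence rates of the two samplers add up to one [20]. Part 2 is a counterpart for heavy tails. It requires neither regular variation nor subexponentiality.

*Remark 2.* If the coefficient exists and either sampler is uniformly ergodic, or either fails to be geometrically ergodic, then $\rho\in\{0,1\}$ almost surely.

## 4. Models with more levels

Take a chain of $d$ levels between the observation and the top parameter $\Theta$, with independent symmetric errors and a flat prior. Under the posterior, $\Theta$ is again a sum of independent errors. The next theorem describes how a large $\Theta$ is shared among the levels. It needs no densities or symmetry, and uses a weaker form of convergence than Section 3.

**Theorem 4.1.** *Let $Z_1,\dots,Z_d$ be independent real random variables whose sum $S$ is unbounded above. Suppose that*

$$\mathcal L\big((Z_1,\dots,Z_d)/S\mid S>\theta\big)\Rightarrow\mathcal L(\rho_1,\dots,\rho_d)\qquad\text{as }\theta\to\infty.$$

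*Then the limit is a point mass in the unit simplex, a law on its vertices, or a Dirichlet law on the simplex or one of its faces.*

Suppose the errors satisfy the assumptions of Section 2.1 and the limit holds given $S=\theta$. Consider the sampler that alternates between $\Theta$ and the block of all errors except $Z_i$. Its parameter chain is that of $\mathcal P_0$ for the pair $(S-Z_i,Z_i)$, so it has coefficient $1-\rho_i$. By Theorem 3.4, at least one of these $d$ samplers is geometrically ergodic.

## 5. Discussion

The three examples noticed in [20] represent all the types of coefficient. On the scale of the conflict, a model can reject one source, possibly chosen at random, settle on a fixed compromise, or draw the compromise from a beta law. No choice of errors combines these behaviours in the limit.

The necessity proofs for Theorems 3.1 and 3.2 do not use symmetry. They therefore apply to the update of each scalar random effect in a model with many groups, with $f_1$ the normalised likelihood of that group. They do not classify the subsequent update of $\Theta$, which pools the groups.

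Three limitations remain. We have characterised the existence of the coefficient only for log-concave errors. We have not determined how far the regularity of the norming in Theorem 3.2 can be weakened. Finally, Theorem 3.4 does not decide the stability of $\mathcal P_0$ when $\rho\equiv1$ and $\lambda>0$.

## 6. Proofs of main results

Conditioning on a large sum destroys independence. We instead make the sum large by a change of measure that preserves the conditional laws and, at least approximately, independence.

A *reweighting* is a sequence of probability measures $Q_n$ such that $dQ_n/d\mathbf P=w_n(S)$, with $w_n$ continuous and non-decreasing, and $S\to\infty$ in $Q_n$-probability. Conditional laws given $S$ are the same under $Q_n$ and $\mathbf P$. Moreover,

$$w_n(s)1_{\{s>K\}}=w_n(K)1_{\{s>K\}}+\int_K^\infty1_{\{s>\theta\}}\,dw_n(\theta).$$

So $Q_n(\cdot\mid S>K)$ is a mixture of the laws $\mathbf P(\cdot\mid S>\theta)$ with $\theta\ge K$. Consequently, a weak limit given $S>\theta$ is also the limit under every reweighting.

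When $M(t)<\infty$, let $d\mathbf P_t=e^{tS}d\mathbf P/M(t)$, with expectation $\mathbf E_t$. Under $\mathbf P_t$ the $Z_i$ are independent. We denote their laws by $F_i^t$.

**Lemma 6.1.** *Let $Z_1,Z_2$ be independent, with $S=Z_1+Z_2$ unbounded above.*

**(L)** *If $\lambda=\infty$ or $M(\lambda)=\infty$, then $\lambda>0$ and $(\mathbf P_{t_n})$ is a reweighting for every positive sequence $t_n\uparrow\lambda$. Every moment of the negative parts $Z_i^-$ under $\mathbf P_t$ stays bounded as $t\uparrow\lambda$.*

**(H)** *Otherwise there is a reweighting at total variation distance $o(1)$ from*

$$H_{1n}\otimes F_2^\lambda+F_1^\lambda\otimes H_{2n},$$

*where the measures $H_{1n},H_{2n}$ have masses $p_n,1-p_n$, and $H_{in}((-\infty,n])\to0$.*

*Proof.* (L) Since $M(0)=1$, we have $\lambda>0$. Fix $K>0$. If $\lambda<\infty$, then $\mathbf P_t(S\le K)\le e^{\lambda K}/M(t)\to0$. If $\lambda=\infty$, then $\mathbf P_t(S\le K)\le e^{-t}/\mathbf P(S>K+1)\to0$. The law $F_i^t$ increases stochastically with $t$, and its negative part has all moments for $t>0$. This gives the last claim.

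(H) Here $\mathbf E_\lambda e^{\varepsilon S}=\infty$ for every $\varepsilon>0$. By continuity we can choose $T_n$ so that

$$v_n(x)=\exp\{n^{-3}\min(x^+,T_n)\}-1$$

satisfies $\mathbf E_\lambda v_n(Z_1)+\mathbf E_\lambda v_n(Z_2)=1/n$. Put

$$\eta_n=e^{1/n^2}-1,\qquad D_n(x,y)=|v_n(x+y)-v_n(x)-v_n(y)|.$$

If $|y|\le n$, then $D_n\le\eta_n(2+v_n(x))$, because $\log(1+v_n)$ is $n^{-3}$-Lipschitz. The symmetric bound holds if $|x|\le n$. For all $x,y$, subadditivity of $\log(1+v_n)$ gives

$$D_n(x,y)\le v_n(x)+v_n(y)+v_n(x)v_n(y).$$

Using this last bound when $|x|,|y|>n$, we obtain

$$\mathbf E_\lambda D_n(Z_1,Z_2)\le5\eta_n+n^{-1}\max_i\mathbf P_\lambda(|Z_i|>n)+n^{-2}=o(1/n). \tag{4}$$

Take $w_n(s)\propto e^{\lambda s}v_n(s)$ and $dH_{in}=nv_n\,dF_i^\lambda$. Then (4) gives the approximation, and $H_{in}((-\infty,n])\le n\eta_n\to0$. In particular $S\to\infty$ in probability. ∎

In case (H), the law of $Z_1/S$ under $Q_n$ is thus asymptotically $p_n\delta_1+(1-p_n)\delta_0$.

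**Proof of Theorem 4.1.** Apply Lemma 6.1 to each pair $(Z_i,S-Z_i)$. Which case holds depends only on $S$. In case (H), every $\rho_i$ lies in $\{0,1\}$, so the limit is carried by the vertices. Assume case (L). The negative parts are tight under $\mathbf P_t$, so the limit is carried by the simplex.

*Step 1: moments.* For a multi-index $k$, put $m_k=\mathbf E\prod_i\rho_i^{k_i}$. Put $s_0=1$ and $s_j=\mathbf E_t(S^+)^j$ for $j\ge1$. We claim that, as $t\uparrow\lambda$,

$$\mathbf E_t\prod_iZ_i^{k_i}=(m_k+o(1))\,s_{|k|}. \tag{5}$$

Let $|k|\ge1$ and $N=\sum_iZ_i^-$. Define $V_i=S Z_i^+/\sum_jZ_j^+$ if $S>0$, and $V_i=0$ otherwise. Then $|Z_i-V_i|\le N$.

On $\{S>0\}$, the vector $V/S$ is a bounded continuous function of $Z/S$, and this function is the identity on the simplex. The weights $(s^+)^{|k|}e^{ts}$ give reweightings, since they make $S$ stochastically larger than under $\mathbf P_t$. Hence (5) holds with $V$ in place of $Z$. The error in this replacement is at most

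$$|k|\,\mathbf E_t\big[N(S^++N)^{|k|-1}\big]=O\big(s_{|k|}^{1-1/|k|}\big)=o(s_{|k|}),$$

by Hölder's inequality and $s_{|k|}\to\infty$. This proves (5).

*Step 2: two summands.* Let $d=2$ and $p=\mathbf E\rho_1$. If $m_{11}=0$, the limit is carried by the vertices. Otherwise every $m_{jk}$ is positive. Independence and (5) give

$$m_{jk}\,s_{j+k}\sim m_{j0}\,m_{0k}\,s_j\,s_k.$$

Taking $k=1$ and using induction, we see that $\gamma_j=\lim s_j/s_1^j$ exists in $(0,\infty)$. With $A_j=m_{j0}\gamma_j$ and $B_k=m_{0k}\gamma_k$, we have

$$m_{jk}=A_jB_k/\gamma_{j+k}.$$

Since $\rho_1+\rho_2=1$, also $m_{jk}=m_{j+1,k}+m_{j,k+1}$. Therefore

$$\frac{A_{j+1}}{A_j}+\frac{B_{k+1}}{B_k}=\frac{\gamma_{j+k+1}}{\gamma_{j+k}}\qquad(j,k\ge0).$$

An equation of this kind underlies Johnson's characterisation of Dirichlet priors [23]. Comparing $(j+1,k)$ with $(j,k+1)$ shows that the two ratios on the left are arithmetic progressions with a common difference $\tau$. They are positive, so $\tau\ge0$. They start at $p$ and $1-p$. Thus

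$$\frac{\mathbf E_tZ_1^j}{s_1^j}\to A_j=\prod_{l=0}^{j-1}(p+\tau l),\qquad \frac{s_j}{s_1^j}\to\gamma_j=\prod_{l=0}^{j-1}(1+\tau l). \tag{6}$$

*Step 3: any number of summands.* Suppose the limit is not carried by the vertices. Step 2 applies to some pair $(Z_i,S-Z_i)$, so the second limit in (6) holds.

Put $q_i=\mathbf E\rho_i$, so that $q_i<1$ for all $i$. By (5) and independence,

$$(1+\tau)\,\mathbf E[\rho_i(1-\rho_i)]=q_i(1-q_i).$$

So Step 2 applies, with the same $\tau$, whenever $q_i>0$. If $q_i=0$, the first limit in (6) holds for $Z_i$ with $p=0$, directly by (5). Independence now yields

$$m_k=\frac{\prod_i\prod_{l=0}^{k_i-1}(q_i+\tau l)}{\prod_{l=0}^{|k|-1}(1+\tau l)}.$$

For $\tau=0$ these are the moments of the point mass at $q$. For $\tau>0$ they are those of the Dirichlet law with parameters $q_i/\tau$, on the face spanned by the coordinates with $q_i>0$. Moments determine laws on the simplex. ∎

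**Proof of Theorem 3.1.** Convergence given $S=\theta$ implies convergence given $S>\theta$. Necessity therefore follows from Theorem 4.1.

Gaussian errors with variances $\sigma_i^2$ give the constant $\sigma_1^2/(\sigma_1^2+\sigma_2^2)$. One Gaussian and one Cauchy error give $0$ or $1$ [20].

For Cauchy errors with scales $\sigma_i$, put $p=\sigma_1/(\sigma_1+\sigma_2)$. The densities of $X_\theta$ and $\theta-X_\theta$ converge pointwise to $(1-p)f_1$ and $pf_2$. These masses add up to one, so Fatou's lemma gives $\rho\sim\mathrm{Bernoulli}(p)$.

For errors of gamma type, put $u_i(x)=e^{\lambda x}f_i(x)$ for $x\ge0$. We use standard facts on regular variation [6, Chapter 1]. On $[0,\theta]$,

$$e^{\lambda\theta}f_1(x)f_2(\theta-x)=u_1(x)u_2(\theta-x).$$

Substitute $x=\theta r$ and divide the resulting measure by $\theta u_1(\theta)u_2(\theta)$. Its density converges to $r^{\kappa_1-1}(1-r)^{\kappa_2-1}$, uniformly on $[\varepsilon,1-\varepsilon]$. By Karamata's theorem, the two end intervals contribute $O(\varepsilon^{\kappa_1}+\varepsilon^{\kappa_2})$ in the limit. Before the division, the complement of $[0,\theta]$ contributes

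$$\int_0^\infty e^{-2\lambda x}\{u_1(x)u_2(\theta+x)+u_2(x)u_1(\theta+x)\}\,dx=O(u_1(\theta)+u_2(\theta)),$$

by Potter's bounds. This is negligible because $\theta u_i(\theta)\to\infty$. Hence $\rho\sim\mathrm{Beta}(\kappa_1,\kappa_2)$, and

$$f_1*f_2(\theta)\sim \mathrm B(\kappa_1,\kappa_2)\,\theta e^{\lambda\theta}f_1(\theta)f_2(\theta), \tag{7}$$

where $\mathrm B$ is the beta function. ∎

The next proof uses the convergence of types theorem and two further published results.

* **Darmois–Skitovich** [14, Chapter 3]. If $U,U'$ are independent, and two linear forms in them with all coefficients non-zero are independent, then $U$ and $U'$ are Gaussian, possibly degenerate.
* **Balkema–Klüppelberg–Resnick** [5]. Suppose the upper endpoint $\lambda$ of the domain of the moment generating function of $F$ is infinite or lies outside that domain. If increasing affine images of the tilts $F^t$ converge as $t\uparrow\lambda$ to a non-degenerate law, then that law is Gaussian or an affine image, possibly reflected, of a gamma law.

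**Proof of Theorem 3.2.** Put $W_S=(Z_1-a(S))/b(S)$. Functions defined only for large arguments are extended arbitrarily, keeping $b$ positive. Since $\nu$ is non-degenerate, there is $\eta>0$ such that, for all large $s$,

$$\mathbf P(Z_1\in I\mid S=s)\le1-\eta\quad\text{for every interval $I$ of length at most }\eta b(s). \tag{8}$$

Take a reweighting $Q_n$ from Lemma 6.1. In both cases $Q_n(|Z_1|\le2S)\to1$, so (8) excludes $\beta=\infty$. Also $\beta\ge0$, because $b>0$. Tightness of $W_S$ then shows that $\alpha$ is finite.

Thus $X_\theta/\theta\Rightarrow\alpha+\beta W$ with $W\sim\nu$. If $\beta>0$, Theorem 3.1 gives case 1. If $\beta=0$, it gives $\alpha\in[0,1]$.

Assume from now on that $\beta=0$. Exchanging $Z_1$ and $Z_2$ replaces $a(\theta)$ by $\theta-a(\theta)$ and reflects $\nu$, so we may assume $\alpha<1$. In case (H) we must then have $\alpha=0$ and $p_n\to0$. In both cases, therefore, $Q_n$ is within $o(1)$ in total variation of a product probability measure $Q_n'$. Tightness and weak limits are the same under the two sequences.

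*Step 1: replacing $S$ by a function of $Z_2$.* Let $g$ be the inverse of $s\mapsto s-a(s)$ for large $s$, so that $g'\to1/(1-\alpha)$. Put $S^*=g(Z_2)$. We have $Z_2\to\infty$ in probability, and $S=g(Z_2+b(S)W_S)$ with probability tending to one. The mean value theorem gives

$$S-S^*=b(S)\Big\{\frac{W_S}{1-\alpha}+o_P(1)\Big\}.$$

Applying it again to $a$ and $b$,

$$\frac{b(S^*)}{b(S)}=1+o_P(1),\qquad \frac{Z_1-a(S^*)}{b(S^*)}=\frac{W_S}{1-\alpha}+o_P(1). \tag{9}$$

*Step 2: a deterministic scale.* Under $Q_n'$, let $z_n$ be a median of $Z_1$, and let $c_n(u)$ be the lower $u$-quantile of $b(S^*)$, for $0<u<1$. Fix $u$ and $\varepsilon\in(0,1/2)$. By (9), there is $K$ such that, for large $n$,

$$Q_n'\big(|Z_1-a(S^*)|>Kb(S^*)\big)<\varepsilon u.$$

By independence, some value $s$ with $b(s)\le c_n(u)$ satisfies $Q_n'(|Z_1-a(s)|>Kb(s))<\varepsilon$. The interval $a(s)\pm Kb(s)$ must contain $z_n$. Hence $(Z_1-z_n)/c_n(u)$ is tight.

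By (8), for every $L>0$,

$$Q_n\big(|Z_1-z_n|>Lc_n(u)\big)\ge\eta\,Q_n\big(\eta b(S)>2Lc_n(u)\big)-o(1).$$

So $b(S)/c_n(u)$ is tight, and by (9) so is $b(S^*)/c_n(u)$. With $c_n=c_n(1/2)$, it follows that $c_n/c_n(u)$ is bounded for every $u$. Thus $\log(b(S)/c_n)$ is tight.

Along a subsequence we therefore have

$$\Big(\frac{Z_1-z_n}{c_n},\frac{a(S)-z_n}{c_n},\frac{a(S^*)-z_n}{c_n},\frac{b(S)}{c_n},W_S\Big)\Rightarrow(U,A,A^*,B,W),$$

with $B>0$ almost surely. The definition of $W_S$ and (9) give

$$U=A+BW,\qquad BW=(1-\alpha)(U-A^*). \tag{10}$$

The conditional law of $W_S$ given $S$ converges to $\nu$, so $W\sim\nu$ is independent of $(A,B)$. Since $S^*$ is a function of $Z_2$, (9) shows that $U$ is independent of $(A^*,B)$.

*Step 3: $0<\alpha<1$.* For independent copies $S,S'$, the relation $b'/a'\to0$ gives

$$|b(S)-b(S')|\le o_P(1)\,|a(S)-a(S')|=o_P(c_n).$$

So $B$ is constant. By (10), the forms $A=\alpha U+(1-\alpha)A^*$ and $U-A^*$ are then independent. The Darmois–Skitovich theorem makes $U$ and $A^*$ Gaussian, and hence also $W$.

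*Step 4: $\alpha=0$.* Now $A=A^*$, so each of $U$ and $W$ is independent of $(A,B)$. Conditioning $U=A+BW$ on $(A,B)$ shows that $\mathcal L(U)$ is an increasing affine image of $\nu$.

Suppose $\lambda<\infty$ and $M_1(\lambda)<\infty$. In both cases of Lemma 6.1, the law of $Z_1$ under $Q_n$ converges to $F_1^\lambda$. By convergence of types, $\nu$ is an affine image of $F_1^\lambda$, and $c_n$ is bounded along the subsequence. The latter is impossible if $b\to\infty$.

Otherwise case (L) holds, and $\lambda$ satisfies the endpoint condition of [5] for $M_1$. Our argument applies to every sequence $t_n\uparrow\lambda$. Hence the Lévy distance from $\nu$ to the set of increasing affine images of $F_1^t$ tends to zero as $t\uparrow\lambda$. By [5], $\nu$ is Gaussian or an affine image of a gamma law.

*Step 5: examples.* The beta, Bernoulli and Gaussian limits arise in the examples of the previous proof. If $f_2(x)\propto e^{-\lambda|x|}$ and $M_1(\lambda)<\infty$, dominated convergence gives $X_\theta\Rightarrow F_1^\lambda$.

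Finally, for $\kappa>0$ take

$$f_1(x)\propto(1+|x|)^{\kappa-1}e^{-|x|},\qquad f_2(x)\propto e^{-|x|+2\sqrt{|x|}}.$$

On $(0,\theta)$, the density of $X_\theta$ is proportional to $(1+x)^{\kappa-1}\exp(2\sqrt{\theta-x}-2\sqrt\theta)$. At $x=w\sqrt\theta$, the exponent is at most $-w$ and tends to $-w$. This interval has mass asymptotic to $\Gamma(\kappa)\theta^{\kappa/2}$, while its complement has mass $O(1)$ on the same scale. Dominated convergence gives $X_\theta/\sqrt\theta\Rightarrow\mathrm{Gamma}(\kappa,1)$. ∎

**Proof of Theorem 3.3.** 1. Case (L) holds. The negative parts have bounded moments, so $\Lambda'\sim s_1$ and $\Lambda''+\Lambda'^2\sim s_2$. The claim follows from (6).

2. The first assertion was proved with Theorem 3.1. For the converse, suppose (3) holds in case (L), with $0<p<1$ and $\tau>0$. The positive function $1/\Lambda'$ tends to zero, and its derivative tends to $-\tau$. Hence $\lambda<\infty$ and $1/\Lambda'(t)\sim\tau(\lambda-t)$.

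It follows that $(\lambda-t)\Lambda_i'(t)\to\kappa_i$, where $(\kappa_1,\kappa_2)=(p,1-p)/\tau$. So

$$M_i(\lambda-s)=\int_0^\infty e^{-sx}e^{\lambda x}f_i(x)\,dx+O(1)$$

is regularly varying as $s\downarrow0$, with index $-\kappa_i$. Karamata's Tauberian theorem [6, Theorem 1.7.1] gives the claim.

3. We use three facts about log-concavity. The variable $X_\theta$ increases stochastically with $\theta$ [10]. A log-concave law gives mass at least $1/e$ to each side of its mean. Its second moment is at most a universal constant times its squared first absolute moment. For the last two, see [17, Section 5].

Case (L) holds. Indeed $\lambda>0$, and if $\lambda<\infty$ then $e^{\lambda x}f_i(x)$ is non-decreasing for some $i$.

If the coefficient exists, (5) gives the first limit in (3), with $p=\mathbf E\rho$. If $0<p<1$, then $(m_{11}+o(1))s_2\sim p(1-p)s_1^2$. Since $s_2=O(s_1^2)$, we get $m_{11}>0$, and part 1 applies.

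Conversely, put $\theta=\Lambda'(t)$, which takes all large values. If $p\in\{0,1\}$, Markov's inequality and the bound on the negative parts give $Z_1/\theta\to p$ in $\mathbf P_t$-probability. If $\tau=0$, Chebyshev's inequality gives the same conclusion. In either case, monotonicity yields

$$\mathbf P(X_\theta>(p+\varepsilon)\theta)\le\mathbf P_t(Z_1>(p+\varepsilon)\theta\mid S\ge\theta)\le e\,\mathbf P_t(Z_1>(p+\varepsilon)\theta)\to0.$$

The lower tail is treated in the same way, so $\rho\equiv p$.

If $0<p<1$ and $\tau>0$, the argument of part 2 applies. The functions $e^{\lambda x}f_i(x)$ are eventually monotone. The monotone density theorem [6, Theorem 1.7.2] then shows that the errors are of gamma type. ∎

**Proof of Theorem 3.4.** By symmetry between the errors, it suffices to treat $\mathcal P_0$. Its transition operator $P$ is self-adjoint, and

$$\langle h,Ph\rangle=\mathbf E\big[\mathbf E(h(S)\mid Z_1)^2\big]\ge0. \tag{11}$$

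Its transition density satisfies $0<p(\theta,\theta')\le\|f_2\|_\infty$.

1. Let $J_K$ be multiplication by $1_{\{|\theta|>K\}}$. The operator $P(I-J_K)$ has squared Hilbert–Schmidt norm at most $\|f_2\|_\infty^2\int_{-K}^K\pi(\theta)^{-1}d\theta<\infty$. Hence $P-J_KPJ_K$ is compact, and $r_{\rm ess}\le\|J_KPJ_K\|$.

Fix $c\in(0,1)$, and let $h$ vanish on $[-K,K]$. For the stationary chain, split $\mathbf E|h(\Theta_0)h(\Theta_1)|$ according to whether $|\Theta_1/\Theta_0|$ is below $c$, in $[c,1/c]$, or above $1/c$. By reversibility, the first and third parts are equal, and the middle event is symmetric. Cauchy–Schwarz gives

$$\|J_KPJ_K\|\le\sup_{|\theta|>K}\mathbf P(|\Theta_1|\ge c|\theta|\mid\Theta_0=\theta)+2\sup_{|\theta|>K}\mathbf P(|\Theta_1|>|\theta|/c\mid\Theta_0=\theta)^{1/2}.$$

Let $K\to\infty$ and then $c\uparrow1$. Since $0\le\rho\le1$, we obtain $r_{\rm ess}\le\mathbf P(\rho=1)$.

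Positivity of the transition density makes the eigenvalue $1$ simple. If $r_{\rm ess}<1$, then $P$ therefore has norm $r<1$ on mean-zero functions. By reversibility, $p(\theta,\cdot)/\pi(\cdot)\le\|f_2\|_\infty/\pi(\theta)$. Thus

$$\|P^n(\theta,\cdot)-\pi\|_{TV}\le\{\|f_2\|_\infty/\pi(\theta)\}^{1/2}\,r^{n-1}. \tag{12}$$

2. If $\lambda=0$, case (H) holds. So $\rho\in\{0,1\}$ and $p_n\to\mathbf P(\rho=1)$. Put $h_n=(nv_n)^{1/2}$. By (4) and the inequality $|\sqrt x-\sqrt y|^2\le|x-y|$,

$$\big\|h_n(S)-\{nv_n(Z_1)+nv_n(Z_2)\}^{1/2}\big\|_2\to0.$$

Hence $\|h_n\|\to1$, and (11) gives

$$\langle h_n,Ph_n\rangle\ge\mathbf E[nv_n(Z_1)]-o(1)=p_n-o(1).$$

Also $h_n\le(n\eta_n)^{1/2}\to0$ on $(-\infty,n]$, so $h_n\to0$ weakly in $L^2(\pi)$. Therefore $r_{\rm ess}\ge\mathbf P(\rho=1)$.

If $\rho\equiv1$, there is no spectral gap. An irreducible aperiodic reversible chain without a spectral gap is not geometrically ergodic [15, 22].

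3. By Theorem 3.1, $\rho$ has no atom at $0$ or $1$. Part 1 gives compactness. Moreover $|\Theta_1|\to\infty$ in probability as $|\Theta_0|\to\infty$, and by induction so does $|\Theta_n|$ for each fixed $n$. This excludes uniform ergodicity.

4. For $s>-\kappa_1$, put $V_s(\theta)=(1+|\theta|)^s$ and $\bar V_s(x)=\mathbf EV_s(x+Z_2)$. We have $\bar V_s\sim V_s$ by dominated convergence, since $V_s(x+z)\le V_s(x)(1+|z|)^{|s|}$. Now $PV_s=((\bar V_sf_1)*f_2)/(f_1*f_2)$. Applying (7) to both convolutions gives

$$\lim_{|\theta|\to\infty}\frac{PV_s(\theta)}{V_s(\theta)}=\frac{\mathrm B(\kappa_1+s,\kappa_2)}{\mathrm B(\kappa_1,\kappa_2)}=e^{-ms+o(s)}\qquad(s\to0).$$

Fix $\varepsilon\in(0,m)$. For a small $s>0$ and all sufficiently large $K$, we have outside $[-K,K]$

$$PV_s\le e^{-s(m-\varepsilon)}V_s,\qquad PV_{-s}\le e^{s(m+\varepsilon)}V_{-s}.$$

Let $T$ be the hitting time of $[-K,K]$ from $\theta>K$. The corresponding supermartingales, stopped at $T$, give [11, Chapter 4]

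$$\mathbf P(T>n)\le e^{-ns(m-\varepsilon)}(1+\theta)^s,\qquad \mathbf P(T\le n)\le(1+K)^se^{ns(m+\varepsilon)}\theta^{-s}.$$

If $c<1/m$, choose $\varepsilon$ with $c(m+\varepsilon)<1$. With probability tending to one, the chain has not reached $[-K,K]$ by time $c\log\theta$. Since $K$ is arbitrarily large, the distance tends to one.

If $c>1/m$, choose $c'<c$ and $\varepsilon$ with $c'(m-\varepsilon)>1$. Then $T\le c'\log\theta$ with probability tending to one. The bound (12) is uniform on $[-K,K]$, so the strong Markov property shows that the distance tends to zero. ∎
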